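# Asymptotic Normality of Kernel Regression Estimation for Functional Spatial Data with Self-Censored Responses and Informative Neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies kernel regression of a scalar response on a functional regressor over a polynomially strongly mixing random field, when the chance of recording a response may depend on the response itself. The known central limit theorem requires responses missing at random, and its estimator is in general inconsistent otherwise. We assume instead that, given the curve and the response at a site, recording is independent of the data at neighbouring sites, and we use those data as instruments.

Suppose that the inverse response probability lies in a given reproducing kernel Hilbert space, possibly of infinite dimension, and that the instruments are complete and can represent the response. Then a reweighted kernel estimator is asymptotically normal, with the rate and the leading bias of the complete data estimator. This holds under local moment and smoothness conditions, for bandwidths at which the bias does not dominate, and with no bound on the degree of ill-posedness. With undersmoothing, a split-sample version gives confidence intervals without completeness. For Gaussian errors and sufficiently smooth response probabilities, one nonzero spatial correlation makes the instruments adequate, whereas with independent errors the regression function is not identified.

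## 1. Introduction

Environmental and geophysical networks often record a curve $X_i$ and a scalar $Y_i$ at each site $i$, and the regression function $m(x)=\mathbb E(Y_i\mid X_i=x)$ describes the link between them. Kernel estimators of $m$ are known to be asymptotically normal for mixing functional time series [2] and for random fields with vector regressors [3, 4]. Recent work treats spatio-temporal data with infinite-dimensional covariates [5].

In practice some responses are lost. Let $\delta_i$ indicate that $Y_i$ is recorded. The responses are missing at random (MAR) if $\mathbb P(\delta_i=1\mid X_i,Y_i)=\pi(X_i)$. Following the ergodic case [6], Alshahrani, Almanjahie, Benchikh, Fetitah and Attouch [1] studied the spatial estimator

$$\tilde m_n(x)=\frac{\sum_i\delta_iK_iY_i}{\sum_i\delta_iK_i},\qquad K_i=K\big(d(x,X_i)/h\big).\tag{1}$$

In the notation of Section 3, their main theorem says that under MAR

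$$\sqrt{n\phi}\,\big(\tilde m_n(x)-m(x)-\text{bias}\big)\xrightarrow{D}\mathcal N\Big(0,\frac{\beta_2}{\beta_1^2}\frac{V_2(x)}{\pi(x)}\Big).\tag{2}$$

They close by pointing to nonignorable missingness as a neglected problem. If the response probability is $\pi(X_i,Y_i)$, as when a sensor tends to fail at high concentrations, then (1) has the nonvanishing bias $\operatorname{Cov}(Y,\pi(x,Y)\mid X=x)/\mathbb E(\pi(x,Y)\mid X=x)$.

For independent observations, nonignorable missingness is commonly handled with an extra instrumental, or shadow, variable [7–9]. Functional linear models are treated in [10]. The closest work is that of Li, Miao and Tchetgen Tchetgen [11], who estimate a mean under a representer condition related to that of [12]. The general inference results [13, 14] for functionals of inverse problems use a strengthened representer condition or a source condition, together with rates for the nuisance estimators. The idea that other outcomes can act as instruments appears for multivariate responses in [15] and for networks in [16]. We know of no limit theorem for nonparametric regression with functional spatial data and nonignorable missingness.

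We extend (2) to that setting. No extra variable has to be collected, because spatial dependence supplies the instruments. Under the hypotheses of Section 3, we obtain a convergence rate (Theorem 1), asymptotic normality (Theorem 2) and confidence intervals (Theorem 3). The estimator (1) and the variance in (2) are the one-dimensional case of our construction. The inverse problem for the response probability may be arbitrarily ill-posed: we use no source condition and no rate for its solution. Theorems 7 and 8 show, in a Gaussian model, that spatial correlation is what makes the extension possible.

Section 2 gives the model and the estimator, Section 3 the hypotheses, and Section 4 the main results. Section 5 applies them to Gaussian errors. Section 6 contains the proofs, and Section 7 concludes.

## 2. The Estimates and the Spatial Model

Let $(X_i,Y_i,\delta_i)$, $i\in\mathbb Z^N$, be strictly stationary, with $X_i$ in a separable semimetric space $(\mathscr E,d)$. The record at site $i$ is $O_i=(X_i,\delta_i,\delta_iY_i)$. Fix a finite set $V\subset\mathbb Z^N\setminus\{0\}$, and let $Z_i=(O_{i+j})_{j\in V}$ collect the neighbouring records. These may themselves have missing responses. We observe $(O_i,Z_i)$ for $i$ in a set $\mathcal I_n$ of $n$ sites, of any shape. Unmarked sums run over $\mathcal I_n$, and the index $0$ is often omitted.

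We replace MAR by the self-censoring condition

$$\mathbb P(\delta=1\mid X,Y,Z)=\pi(X,Y)>0,\tag{3}$$

with $\pi$ unknown. It holds if, given all curves and responses, the $\delta_i$ are independent with success probabilities $\pi(X_i,Y_i)$.

Write $\mathbb E_u$ for expectation given $X=u$, in a fixed version for which (3) holds at every $u$ near the target $x$. Put $q_u(y)=1/\pi(u,y)$. For integrable $F$,

$$\mathbb E_u[\delta\,q_u(Y)F(Y,Z)]=\mathbb E_uF(Y,Z).\tag{4}$$

When $F$ depends only on $Z$, this is an equation for $q_u$ that involves only observed variables.

Choose separable reproducing kernel Hilbert spaces $\mathcal Q$, of functions of $y$, and $\mathcal G$, of functions of $z$, with $1\in\mathcal G$. Their measurable feature maps $\Phi,\Psi$ satisfy $f(y)=\langle f,\Phi(y)\rangle$ and $\psi(z)=\langle\psi,\Psi(z)\rangle$. Put $w_i=K_i/\sum_jK_j$ and $\lambda=(\sum_jK_j)^{-1/2}$. Define

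$$\hat q=\operatorname*{arg\,min}_{f\in\mathcal Q}\Big\{\Big\|\sum_iw_i\big(\delta_if(Y_i)-1\big)\Psi(Z_i)\Big\|^2+\lambda^2\|f\|^2\Big\},\tag{5}$$

$$\hat m_n(x)=\frac{\sum_i\delta_iK_i\,\hat q(Y_i)\,Y_i}{\sum_i\delta_iK_i\,\hat q(Y_i)}.\tag{6}$$

An estimator is set to $0$ when it is undefined. Computing (5) amounts to solving a finite linear system.

Criterion (5) is a localized form of the kernel moment loss of [17]. The penalty is deliberately as small as the sampling noise. A similar choice is used for well-posed weighting problems in [18].

## 3. Notations and Hypotheses

Let $h=h_n$, $B=\{u:d(u,x)<h\}$, $\phi=\mathbb P(X\in B)$, $k=n\phi$ and $V_2(x)=\operatorname{Var}(Y\mid X=x)$. Put $e_i=Y_i-m(x)$ and

$$W_i=\big(\delta_i\Psi(Z_i)\otimes\Phi(Y_i),\ \Psi(Z_i),\ \delta_ie_i\Phi(Y_i)\big).$$

This is an element of the Hilbert space $\mathbb W=\mathrm{HS}(\mathcal Q,\mathcal G)\oplus\mathcal G\oplus\mathcal Q$, where HS denotes the Hilbert–Schmidt operators. It satisfies $\|W_i\|\le CH_i$, where

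$$H_i=\big(1+|Y_i|+\|\Psi(Z_i)\|\big)\big(1+\delta_i\|\Phi(Y_i)\|\big).$$

Write $M(u)=\mathbb E_uW=(A_u,\mu_u,b_u)$, and let $A,\mu,b,q$ denote $A_x,\mu_x,b_x,q_x$. If $q_u\in\mathcal Q$, then (4) gives

$$A_uq_u=\mu_u,\qquad\langle b_u,q_u\rangle=m(u)-m(x).\tag{7}$$

We use the following hypotheses.

**(H1)** $K$ is bounded, measurable, nonnegative and zero outside $[0,1)$. Moreover $h\to0$, $\phi\to0$, $k\to\infty$, and $\mathbb EK_0^l/\phi\to\beta_l>0$ for $l=1,2$.

**(H2)** For some $s>2$, $\mathbb E_uH^s$ is bounded near $x$. For some $a\ge1$,
$$\sup_{j\ne0}\mathbb E\big[H_0H_j\mathbf 1\{X_0\in B,X_j\in B\}\big]\le C\phi^{1+1/a}.$$

**(H3)** The strong mixing coefficient between the variables at the sites $V\cup\{0\}$ and those at all sites $\|j\|\ge t$ is $O(t^{-\gamma})$, where $\gamma>N\big(a+s/(s-2)\big)$.

**(H4)** The functions $M(u)$, $\mathbb E_u\|W\|^2$ and $\mathbb E_u\langle W,v\rangle^2$, $v\in\mathbb W$, are continuous at $x$.

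**(H5)** For $u$ near $x$, $q_u\in\mathcal Q$ and $\|M(u)-M(x)\|\le Cd(u,x)^\kappa$, where $0<\kappa\le1$. Also $\|q_u-q\|\to0$ as $u\to x$, and $kh^{2\kappa}=O(1)$.

**(H6)** (Representer.) Some $g\in\mathcal G$ satisfies $A^*g=b$, that is,
$$\mathbb E_x\big[\delta f(Y)\{e-g(Z)\}\big]=0\quad\text{for all }f\in\mathcal Q.$$
From now on, $g$ denotes the solution of least norm.

**(H7)** (Completeness.) $A$ is injective.

*Comments on the assumptions.*

(i) Take $V=\emptyset$, and let $\mathcal Q$ and $\mathcal G$ consist of the constants. This is the MAR model. Then (6) equals (1), and (H6)–(H7) hold automatically with $g=0$. In this case (2) follows from Lemma 4 below and the delta method, so (H5) is not needed.

(ii) Hypotheses (H1)–(H4) are of the same type as those of [1]. We do not require independent errors, a rectangular region, or the polynomial lower bound on $\phi$ used there. Our mixing exponent, which has to accommodate dependent errors, is larger than the one stated in [1].

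(iii) Hypothesis (H6) holds if $\mathbb E_x[g_0(Z)\mid Y]=Y-m(x)$ for some $g_0\in\mathcal G$. It is a local version of the condition in [11]. Neither (H6) nor (H7) prescribes a decay rate for the singular values of $A$.

(iv) Suppose that $Y$ takes finitely many values, each of positive probability given $X=x$. Let $\mathcal Q$ contain all functions of $y$, and let $\mathcal G$ be dense in $L^2$ of the law of $Z$ given $X=x$. For binary $Y$, (H6)–(H7) then hold as soon as $Y$ and $Z$ are dependent given $X=x$.

For any number of values, if $\pi(x,\cdot)<1$, then (H6) is necessary for (3) and the conditional law of $(O_0,Z_0)$ to determine $m(x)$. Indeed, if (H6) fails, some $f\in\ker A$ has $\langle b,f\rangle\ne0$, and $\mathbb E_x[\delta f(Y)\mid Z]=0$. For small $t$, multiply the conditional law of $(Y,Z)$ by $(q+tf)/q$ and use the response probability $1/(q+tf)$. The observed law is unchanged, while the mean moves by $t\langle b,f\rangle$.

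## 4. Theoretical Results

We begin with convergence in probability. Put
$$\omega(t)=\inf_{\psi\in\mathcal G}\{\|b-A^*\psi\|+t\|\psi\|\}.$$

**Theorem 1.** *Under (3) and (H1)–(H5),*
$$\hat m_n(x)-m(x)=O_P\big(k^{-1/2}+\omega(k^{-1/2})\big).$$
*In particular, $\hat m_n(x)$ is consistent if $b\perp\ker A$, and its error is $O_P(k^{-1/2})$ under (H6).*

The condition $b\perp\ker A$ says exactly that all solutions of $Af=\mu$ give the same value of $\mathbb E_x[\delta f(Y)Y]$.

The next theorem is the main result. Its centering is the bias of the complete data estimator,
$$B_n(x)=\mathbb E[K_0\{m(X)-m(x)\}]/\mathbb EK_0.$$

**Theorem 2.** *Assume (3) and (H1)–(H7). Suppose that either $kh^{2\kappa}\to0$, or there is a compact set $\mathcal K\subset\mathcal Q$ such that*
$$b_u-A_u^*g\in d(u,x)^\kappa\,\mathcal K\quad\text{for }u\text{ near }x.\tag{8}$$
*Then $B_n(x)=O(h^\kappa)$ and*
$$\sqrt{n\phi}\,\big(\hat m_n(x)-m(x)-B_n(x)\big)\xrightarrow{D}\mathcal N\big(0,\sigma^2(x)\big),\tag{9}$$
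*where*
$$\sigma^2(x)=\frac{\beta_2}{\beta_1^2}\Big\{V_2(x)+\mathbb E_x\Big[\frac{1-\pi(x,Y)}{\pi(x,Y)}\big(Y-m(x)-g(Z)\big)^2\Big]\Big\}.\tag{10}$$

Condition (8) follows from (H5) when $\dim\mathcal Q<\infty$. In the setting of comment (i), formula (10) reduces to the variance in (2).

Sample splitting gives confidence intervals even when $Af=\mu$ has many solutions. Let $\mathcal I_n^\circ$ be a second observed set, of size of order $n$, at distance at least $n^{1/N}/\log n$ from $\mathcal I_n$. For example, cut a rectangle across its longest side and discard a thin strip.

Let $w_i^\circ,\lambda^\circ,q^\circ,m^\circ$ be the quantities $w_i,\lambda,\hat q,\hat m_n(x)$ computed on $\mathcal I_n^\circ$. Put
$$A^\circ=\sum_{\mathcal I_n^\circ}w_i^\circ\delta_i\Psi(Z_i)\otimes\Phi(Y_i),\qquad b^\circ=\sum_{\mathcal I_n^\circ}w_i^\circ\delta_i(Y_i-m^\circ)\Phi(Y_i),$$
and $g^\circ=(A^\circ A^{\circ*}+\lambda^\circ)^{-1}A^\circ b^\circ$. On $\mathcal I_n$, define
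$$U_i=\delta_iq^\circ(Y_i)\{Y_i-m^\circ-g^\circ(Z_i)\}+g^\circ(Z_i),\qquad\check m_n=m^\circ+\sum_iw_iU_i,\qquad\check s_n^2=\sum_iw_i^2U_i^2.$$

**Theorem 3.** *Assume (3), (H1)–(H6), $kh^{2\kappa}\to0$ and $V_2(x)>0$. Suppose that either $\mathcal Q$ is dense in $L^2$ of the law of $Y$ given $X=x$, or (H7) holds. Then $\check s_n=O_P(k^{-1/2})$ and*
$$\big(\check m_n-m(x)\big)/\check s_n\xrightarrow{D}\mathcal N(0,1).$$

The proofs rest on the following decomposition. Put $\hat W=\sum_iw_iW_i=(\hat A,\hat\mu,\hat b)$. Then
$$\hat q=(\hat A^*\hat A+\lambda^2)^{-1}\hat A^*\hat\mu,\qquad\hat m_n(x)-m(x)=\frac{\langle\hat b,\hat q\rangle}{\langle1,\hat A\hat q\rangle}.\tag{11}$$
Under (H6), let $v(f)=(-g\otimes f,g,f)\in\mathbb W$, so that
$$\langle W,v(f)\rangle=\delta f(Y)\{e-g(Z)\}+g(Z).$$
Expanding the inner products gives
$$\langle\hat b,\hat q\rangle=\langle\hat W,v(q)\rangle+\langle\hat b-\hat A^*g,\hat q-q\rangle-\langle g,\hat\mu-\hat A\hat q\rangle.\tag{12}$$

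Three lemmas control these terms. Set
$$M_n=\frac{\mathbb E[K_0W]}{\mathbb EK_0},\qquad G_n=\sqrt k(\hat W-M_n),\qquad\Sigma(v)=\frac{\beta_2}{\beta_1^2}\operatorname{Var}\big(\langle W,v\rangle\mid X=x\big).$$

**Lemma 4.** *Assume (H1)–(H4).*

*(a) In probability, $k^{-1}\sum_iK_i\to\beta_1$, and $k^{-1}\sum_iK_i^2\langle W_i,v\rangle^2\to\beta_2\mathbb E_x\langle W,v\rangle^2$ uniformly over bounded sets of $v$.*

*(b) The sequence $G_n$ is tight in $\mathbb W$.*

*(c) Let $\Gamma_n$ be random variables with $|\Gamma_n|\le1$ that depend only on sites at distance at least $L_n=n^{1/N}/(2\log n)$ from $\mathcal I_n$. For every $v\in\mathbb W$,*
$$\mathbb E\big[\Gamma_ne^{\mathrm i\langle G_n,v\rangle}\big]-\mathbb E[\Gamma_n]\,e^{-\Sigma(v)/2}\to0.$$

The second lemma is deterministic. Put
$$P=\lambda(\hat A^*\hat A+\lambda^2)^{-1/2},\qquad\tilde P=\lambda(\hat A\hat A^*+\lambda^2)^{-1/2},$$
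$$\eta=\hat\mu-\hat Aq,\qquad D=\|q\|+\|\eta\|/\lambda.$$

**Lemma 5.** *Let $\hat A$ be any bounded operator, let $\hat\mu$, $q$ and $\lambda>0$ be arbitrary, and define $\hat q$ by (11). For all $f\in\mathcal Q$ and $\psi\in\mathcal G$,*
$$|\langle f,\hat q-q\rangle|\le D\|Pf\|,\qquad|\langle\psi,\hat\mu-\hat A\hat q\rangle|\le\lambda D\|\tilde P\psi\|,\tag{13}$$
$$\|Pf\|\le\|f-\hat A^*\psi\|+\lambda\|\psi\|,\qquad\|\tilde P\psi\|\le\|\psi-\hat Af\|+\lambda\|f\|,\tag{14}$$
$$\|\hat q-q\|\le\|Pq\|+\|\eta\|/\lambda.\tag{15}$$

**Lemma 6.** *Under (3) and (H1)–(H5), $D$ and $\|\hat q\|$ are $O_P(1)$, and*
$$\|\hat W-M(x)\|+\|\hat\mu-\hat A\hat q\|+\|A(\hat q-q)\|+|\langle1,\hat A\hat q\rangle-1|=O_P(k^{-1/2}).$$
*Moreover, $\|Pf\|\to0$ in probability, uniformly over compact subsets of $(\ker A)^\perp$, and $\|\tilde P\psi\|\to0$ in probability for each $\psi\perp\ker A^*$.*

## 5. Application to Gaussian Spatial Errors

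We now verify the hypotheses when the errors form a Gaussian random field, as in the simulations of [1].

For $r=1,2$, let $\mathcal S_r$ be the space of functions $e^{r|y|^{3/2}}f(y)$ with $f\in H^1(\mathbb R)$, normed by $\|f\|_{H^1}$. Its reproducing kernel is $\frac12\exp(r|y|^{3/2}+r|y'|^{3/2}-|y-y'|)$. It contains every locally absolutely continuous function that grows at most exponentially together with its derivative.

Let $\mathcal Q$ be a closed subspace of $\mathcal S_1$, possibly all of it. Take a single neighbour, $V=\{j_0\}$, and let $\nu_u$ be the law of $X_{j_0}$ given $X_0=u$. We assume the following.

**(G1)** $Y_i=m(X_i)+\varepsilon_i$, where $\varepsilon$ is a centered stationary Gaussian field independent of the curves, with variance $\sigma_\varepsilon^2>0$ and correlations $\rho(j)$. Given all curves and responses, the $\delta_i$ are independent with success probabilities $\pi(X_i,Y_i)$.

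**(G2)** The maps $m:\mathscr E\to\mathbb R$ and $u\mapsto q_u\in\mathcal Q$ are bounded and $\kappa$-Hölder.

**(G3)** (H1) holds, $kh^{2\kappa}=O(1)$, and $\sup_{j\neq0}\mathbb P(X_0\in B,X_j\in B)\le C\phi^{1+1/a}$ for some $a\ge1$. Each of the fields $X$ and $\varepsilon$ satisfies the mixing bound of (H3) with some $\gamma>N(a+1)$. Finally, $|\int f\,d\nu_u-\int f\,d\nu_x|\le Cd(u,x)^\kappa$ for all $f$ whose supremum norm and $\kappa$-Hölder constant are at most $1$.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathscr E$ that contains the constants, has a bounded $\kappa$-Hölder feature map, and is dense in $L^2(\nu_x)$. Such a space can be chosen without knowing $\nu_x$. For example, take as features, with rapidly decreasing weights, all finite products of the functions $\min\{1,d(\cdot,u_l)\}$, where $(u_l)$ is dense in $\mathscr E$.

Let $\mathcal G$ consist of the functions $c+\delta_{j_0}F(X_{j_0},Y_{j_0})$ with $F\in\mathcal H\otimes\mathcal S_2$, with squared norm $c^2+\|F\|^2$. The estimator does not use $\sigma_\varepsilon$ or $\rho$.

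**Theorem 7.** *Assume (G1)–(G3) and $0<|\rho(j_0)|<1$.*

*(a) Hypotheses (H1)–(H5) and (H7) hold, and $\hat m_n(x)$ is consistent.*

*(b) Suppose also that $\dim\mathcal Q<\infty$ or that $1/\pi\in\mathcal H\otimes\mathcal S_1$. Then (H6) and (8) hold, and hence so does (9). In the second case $\sigma^2(x)\le C/\rho(j_0)^2$, where $C$ does not depend on the correlation function.*

For example, with $\mathcal Q=\mathcal S_1$, part (b) covers
$$\pi(u,y)=\frac1{1+c(u)e^{\ell(y)}}$$
for any unknown nonnegative $c\in\mathcal H$ and any unknown Lipschitz function $\ell$.

The next result shows that every method must deteriorate as the correlations vanish.

**Theorem 8.** *Assume (G1) with $\sigma_\varepsilon=1$ and $\bar\rho=\sum_{j\ne0}|\rho(j)|\le1/2$. For measurable $t:\mathscr E\to[0,1]$, let $\mathbb P_t$ be the law of the records at $n$ given sites when*
$$m=t,\qquad\pi(u,y)=\tfrac14\exp\{-|y|-t(u)y+t(u)^2/2\}.$$
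*There is an absolute constant $C_0$ such that*
$$\sup_E|\mathbb P_t(E)-\mathbb P_0(E)|\le C_0\,\bar\rho\,\big(n\,\mathbb E\,t(X)^2\big)^{1/2}.\tag{16}$$
*Let $\Delta=\min\{1,(4C_0\bar\rho\sqrt{n\phi})^{-1}\}$, and let $t$ vanish outside $B$, with $t\le t(x)=\Delta$. Then every estimator of $m(x)$ errs by at least $\Delta/2$, with probability at least $3/8$, under $\mathbb P_0$ or under $\mathbb P_t$.*

Both models satisfy (G2) with $\mathcal Q=\mathcal S_1$ when $t$ is $\kappa$-Hölder. For independent errors, the choices $t\equiv0$ and $t\equiv1$ give the same observed law, although both have $1/\pi\in\mathcal H\otimes\mathcal S_1$. So $m(x)$ is then not identified, and the correlation condition in Theorem 7 cannot be removed.

When $0<\bar\rho\le C|\rho(j_0)|$, the lower bound has order $(|\rho(j_0)|\sqrt{n\phi})^{-1}$, as does the bound on the standard deviation in Theorem 7(b). Theorem 7 concerns a fixed law, so we do not claim a minimax equality.

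## 6. Proofs of the Main Results

We use Davydov's inequality in its Hilbert space form [19]. If $\xi,\xi'$ are measurable with respect to σ-fields with strong mixing coefficient $\alpha$, and $1/p+1/p'<1$, then
$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le C\alpha^{1-1/p-1/p'}\|\xi\|_p\|\xi'\|_{p'}.\tag{17}$$

The proof of Lemma 4(c) combines the characteristic function argument of Bolthausen [20] with a site-by-site telescoping of the kind used by Dedecker [21] and, for kernel estimators, in [4, 22].

*Proof (Lemma 4).* Put $\theta=1-2/s$. By (H3), there is $0<c<1/a$ with $\gamma/N>1/\theta+1/c$. With $R=\phi^{-c/N}$,
$$R^N\phi^{1+1/a}+\phi^{2/s}R^{N-\gamma\theta}=o(\phi).\tag{18}$$

Let $\xi_i=F_n(X_i,Y_i,\delta_i,Z_i)$ be Hilbert-valued, with $\|\xi_i\|\le CH_i\mathbf 1\{X_i\in B\}$. Use (H2) for $\|j\|\le R$ and (17) for $\|j\|>R$. By (18),
$$\sum_{j\ne0}\big|\mathbb E\langle\xi_0,\xi_j\rangle-\|\mathbb E\xi_0\|^2\big|=o(\phi).\tag{19}$$

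Next let $T_i$ be real variables of the same form, with $|T_i|\le CH_i^2\mathbf 1\{X_i\in B\}$. Then
$$k^{-1}\sum_i(T_i-\mathbb ET_i)\to0\quad\text{in }L^1.\tag{20}$$
Indeed, the parts $T_i\mathbf 1\{H_i>L\}$ contribute at most $CL^{2-s}$ in $L^1$. By (19), the other parts contribute a variance $O(L^2/k)$. Let $n\to\infty$ and then $L\to\infty$.

(a) Convergence of $k^{-1}\sum K_i$, and convergence for fixed $v$, follow from (20), (H1) and (H4). Let $\Pi_l$ be the projection on the first $l$ vectors of an orthonormal basis of $\mathbb W$. By polarization, the convergence is uniform on bounded subsets of the range of $\Pi_l$. Also
$$\mathbb E\Big[k^{-1}\sum_iK_i^2\|(I-\Pi_l)W_i\|^2\Big]\to\beta_2\mathbb E_x\|(I-\Pi_l)W\|^2,$$
and the limit tends to $0$ as $l\to\infty$. The Cauchy–Schwarz inequality completes (a).

(b) Let $S_n=k^{-1/2}\sum_iK_i(W_i-M_n)$. Its terms are centered and $M_n\to M(x)$. By (19) and (H4), for every $l\ge0$,
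$$\mathbb E\|(I-\Pi_l)S_n\|^2\to\beta_2\mathbb E_x\|(I-\Pi_l)(W-M(x))\|^2.$$
Hence $S_n$ is tight. By (a), $G_n=S_n/\beta_1+o_P(1)$, so $G_n$ is tight too.

(c) Put $\xi_i=K_i\langle W_i-M_n,v\rangle/\beta_1$, $S=k^{-1/2}\sum_i\xi_i$ and $\chi(t)=\mathbb E[\Gamma_ne^{\mathrm itS}]$. Then
$$\chi'(t)=\mathrm ik^{-1/2}\sum_i\mathbb E[\xi_i\Gamma_ne^{\mathrm itS}].\tag{21}$$
For each $i$, list $\mathcal I_n$ as $j_1=i,j_2,\dots,j_n$ by nondecreasing distance from $i$. With $S^{(l)}=k^{-1/2}\sum_{l'>l}\xi_{j_{l'}}$,
$$e^{\mathrm itS}=1+\sum_{l=1}^ne^{\mathrm itS^{(l)}}\big(e^{\mathrm it\xi_{j_l}/\sqrt k}-1\big).$$
Insert this in (21). We bound the resulting terms uniformly for $0\le t\le1$, using $1/\phi\le n$ for large $n$.

By (17), the term $1$ contributes at most
$$Ck^{-1/2}n\phi^{1/s}L_n^{-\gamma(1-1/s)}\le C(nL_n^{-\gamma})^{1-1/s}\to0.$$

For $l\ge2$, put $r=\|j_l-i\|$. If $r\le R$, the expectation is at most $k^{-1/2}\mathbb E|\xi_i\xi_{j_l}|\le Ck^{-1/2}\phi^{1+1/a}$ in modulus. If $r>R$, the factor multiplying $\xi_i$ depends only on sites at distance at least $\min(r,L_n)-C$ from $i$, and its $L^s$ norm is at most $Ck^{-1/2}\phi^{1/s}$. By (17), the expectation is then at most $Ck^{-1/2}\phi^{2/s}(r^{-\gamma\theta}+L_n^{-\gamma\theta})$ in modulus. By (18), all terms with $l\ge2$ together contribute at most
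$$o(1)+Cn\phi^{-\theta}L_n^{-\gamma\theta}\le o(1)+Cn^{1+\theta}L_n^{-\gamma\theta}.$$
This tends to $0$, because $\gamma\theta>N(1+\theta)$.

The term $l=1$ equals $e^{\mathrm itS}(1-e^{-\mathrm it\xi_i/\sqrt k})$. With $s'=\min(s,3)$, Taylor's formula shows that it contributes
$$-t\,\mathbb E\Big[\Gamma_ne^{\mathrm itS}k^{-1}\sum_i\xi_i^2\Big]+O(k^{1-s'/2}).$$

By (20) and (H4), $k^{-1}\sum_i\xi_i^2\to\Sigma(v)$ in $L^1$. Thus $\chi'(t)=-t\Sigma(v)\chi(t)+o(1)$ uniformly on $[0,1]$. Integrating gives $\chi(1)=\chi(0)e^{-\Sigma(v)/2}+o(1)$. Since $\langle G_n,v\rangle=S+o_P(1)$, this proves (c). □

*Proof (Lemma 5).* By the spectral theorem, $P$ and $\tilde P$ are self-adjoint contractions, $\|P\hat A^*\|\le\lambda$ and $\|\tilde P\hat A\|\le\lambda$. This gives (14). Substituting $\hat\mu=\hat Aq+\eta$ in the formula for $\hat q$ gives
$$\hat q-q=P\big(-Pq+\lambda^{-2}P\hat A^*\eta\big),\qquad\hat\mu-\hat A\hat q=\tilde P^2\hat\mu=\tilde P\big(\tilde P\hat Aq+\tilde P\eta\big).$$
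The two brackets have norms at most $D$ and $\lambda D$, which proves (13). The first identity also gives (15). □

*Proof (Lemma 6).* By (H5), $\|M_n-M(x)\|=O(h^\kappa)=O(k^{-1/2})$. Lemma 4 therefore gives $\hat W-M(x)=O_P(k^{-1/2})$ and $k\lambda^2\to1/\beta_1$ in probability. Since $Aq=\mu$, we get $\eta=O_P(k^{-1/2})$ and $D=O_P(1)$.

By (13), $\|\hat q-q\|\le D$ and $\|\hat\mu-\hat A\hat q\|\le\lambda D$. The remaining bounds follow from $\langle1,\hat\mu\rangle=1$ and
$$A(\hat q-q)=(A-\hat A)\hat q+(\hat A\hat q-\hat\mu)+(\hat\mu-\mu).$$

For fixed $f$ and $\psi$, (14) gives $\|Pf\|\le\|f-A^*\psi\|+o_P(1)$. The range of $A^*$ is dense in $(\ker A)^\perp$, so $\|Pf\|\to0$ in probability for each $f$ in that space. Since $\|P\|\le1$, a finite net makes the convergence uniform on compact sets. The argument for $\tilde P$ is the same. □

*Proof (Theorem 1).* By (7), $\langle b,q\rangle=0$. Hence, for every $\psi\in\mathcal G$,
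$$\langle\hat b,\hat q\rangle=\langle\hat b-b,\hat q\rangle+\langle b-A^*\psi,\hat q-q\rangle+\langle\psi,A(\hat q-q)\rangle.$$
Apply Lemma 6, take the infimum over $\psi$, and use (11). Finally, as $t\downarrow0$, $\omega(t)$ tends to the distance from $b$ to $(\ker A)^\perp$, and $\omega(t)\le t\|g\|$ under (H6). □

*Proof (Theorem 2).* We first show that the last two terms of (12) are $o_P(k^{-1/2})$.

The solution of least norm satisfies $g\perp\ker A^*$. By (13) and Lemma 6,
$$|\langle g,\hat\mu-\hat A\hat q\rangle|\le\lambda D\|\tilde Pg\|=o_P(k^{-1/2}).$$

Define the bounded linear map $\mathcal L:\mathbb W\to\mathcal Q$ by $\mathcal L(A',\mu',b')=b'-A'^*g$. Put
$$\zeta_n=\sqrt k(\hat b-\hat A^*g)=\mathcal LG_n+\sqrt k\,\mathcal LM_n.$$
The first summand is tight. Since $\mathcal LM(x)=0$, the second tends to $0$ if $kh^{2\kappa}\to0$. Under (8), it lies in a fixed multiple of the closed convex hull of $\mathcal K\cup\{0\}$, which is compact. So $\zeta_n$ is tight in both cases. By (H7), $(\ker A)^\perp=\mathcal Q$. Hence (13) and Lemma 6 give
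$$|\langle\zeta_n,\hat q-q\rangle|\le D\|P\zeta_n\|=o_P(1).$$

We have shown that
$$\sqrt k\,\langle\hat b,\hat q\rangle=\langle G_n,v(q)\rangle+\sqrt k\,\langle M_n,v(q)\rangle+o_P(1).\tag{22}$$

To identify the bias, note that $\langle g,\mu\rangle=\langle A^*g,q\rangle=\langle b,q\rangle=0$. Therefore
$$\langle M(x),v(f)\rangle=\langle b-A^*g,f\rangle+\langle g,\mu\rangle=0\quad\text{for all }f\in\mathcal Q.\tag{23}$$
In particular, $\langle M_n,v(q)\rangle=O(h^\kappa)$. By (7),
$$\langle M(u),v(q)\rangle=m(u)-m(x)+\langle b_u-A_u^*g,q-q_u\rangle.$$
By (H5), the last term is $o(h^\kappa)$ uniformly on $B$. Hence $\langle M_n,v(q)\rangle=B_n(x)+o(h^\kappa)$ and $B_n(x)=O(h^\kappa)$.

Now (11), (22), Lemma 6 and Lemma 4(c) with $\Gamma_n=1$ give (9), with variance $\Sigma(v(q))$. Finally,
$$\langle W,v(q)\rangle=e+\{\delta q(Y)-1\}\{e-g(Z)\}.$$
Given $X=x$, $Y$ and $Z$, the variable $\delta q(Y)-1$ has mean $0$ and variance $q(Y)-1$. This gives (10). □

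*Proof (Theorem 3).* Apply Theorem 1 and Lemma 6 on $\mathcal I_n^\circ$. They show that $\|q^\circ\|=O_P(1)$ and that $m^\circ-m(x)$, $A^\circ-A$, $b^\circ-b$ and $\mu-Aq^\circ$ are all $O_P(k^{-1/2})$.

Apply (14)–(15) with $(A^{\circ*},b^\circ,g,\sqrt{\lambda^\circ})$ in place of $(\hat A,\hat\mu,q,\lambda)$. For every $f\in\mathcal Q$,
$$\|g^\circ-g\|\le\|g-A^\circ f\|+\sqrt{\lambda^\circ}\|f\|+\frac{\|b^\circ-A^{\circ*}g\|}{\sqrt{\lambda^\circ}}=\|g-Af\|+o_P(1).$$
Since $g$ lies in the closure of the range of $A$, we get $g^\circ\to g$ in probability.

Put $v_n=v(q^\circ)$. Direct expansion gives
$$\check m_n-m(x)=\langle\hat W,v_n\rangle+\big\langle g^\circ-g+(m^\circ-m(x))1,\ \hat\mu-\hat Aq^\circ\big\rangle.$$
The last term is $o_P(k^{-1/2})$. By (23) and $kh^{2\kappa}\to0$,
$$\sqrt k\,(\check m_n-m(x))=\langle G_n,v_n\rangle+o_P(1).\tag{24}$$
Also $U_i=\langle W_i,v_n'\rangle$ for a vector $v_n'$ with $\|v_n'-v_n\|=o_P(1)$. Lemma 4(a) and (23) therefore give
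$$k\check s_n^2=\Sigma(v_n)+o_P(1)=O_P(1).\tag{25}$$

We next check that $\Sigma(v_n)\ge\beta_2V_2(x)/\beta_1^2+o_P(1)$.

If $\mathcal Q$ is dense, (3) and (H6) force $\mathbb E_x[g(Z)\mid Y]=e$. Then $\mathbb E_x[\langle W,v(f)\rangle\mid Y]=e$ for every $f$, and Jensen's inequality gives the bound.

Under (H7), (13) and Lemma 6 give $\langle f,q^\circ-q\rangle\to0$ in probability for every $f$. The quadratic form $\Sigma$ is given by a trace class operator and $\|q^\circ\|=O_P(1)$, so $\Sigma(v_n)\to\Sigma(v(q))$ in probability. The bound follows from the computation of (10).

It remains to show that $\langle G_n,u_n\rangle\to\mathcal N(0,1)$, where $u_n=v_n/\Sigma(v_n)^{1/2}$. This vector is bounded in probability and depends only on the data from $\mathcal I_n^\circ$. On $\{\|u_n\|\le L\}$, round $\Pi_lu_n$ to a point $\bar u_n$ of a fixed finite $\tau$-net. Off this event put $\bar u_n=0$. On the event,
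$$|\langle G_n,u_n-\bar u_n\rangle|\le L\|(I-\Pi_l)G_n\|+\tau\|G_n\|.$$
Choose $L$ large, then $l$ large and $\tau$ small. By tightness, the left side is then arbitrarily small in probability for all large $n$. The same holds for $|\Sigma(\bar u_n)-1|$, because $\Sigma$ is given by a trace class operator.

Apply Lemma 4(c) with $\Gamma_n=\mathbf 1\{\bar u_n=u\}$ for each of the finitely many values $u$. Summing gives
$$\mathbb Ee^{\mathrm it\langle G_n,\bar u_n\rangle}=\mathbb Ee^{-t^2\Sigma(\bar u_n)/2}+o(1).$$
Hence $\langle G_n,u_n\rangle\to\mathcal N(0,1)$. Together with (24)–(25), this proves the theorem. □

*Proof (Theorem 7).* Write $j=j_0$ and $\rho=\rho(j_0)$. Condition (3) follows from (G1).

*Moments and mixing.* We have $H_i\le C\exp\{C(|\varepsilon_i|^{3/2}+|\varepsilon_{i+j}|^{3/2})\}$. This bound is independent of the curves and has all moments, so (H2) holds for every $s$.

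The $\delta_i$ can be generated from an independent field of i.i.d. uniform variables. Strong mixing coefficients are subadditive over independent fields [23, Theorem 5.1]. So (H3) holds once $s$ is large enough.

*Smoothness.* Since $q_u\ge1$,
$$|\pi(u,y)-\pi(u',y)|\le|q_u(y)-q_{u'}(y)|\le Ce^{|y|^{3/2}}d(u,u')^\kappa.$$
Let $T$ be $W$, $\|W\|^2$ or $\langle W,v\rangle^2$. Summing over the values of $(\delta_0,\delta_j)$, we can write
$$\mathbb E_uT=\iiint J(u,u',y,y')\,\nu_u(du')\,dy'\,dy.$$
Here $J$ is a sum of four products. Each consists of a value of $T$, two Bernoulli probabilities, and the density of $(\varepsilon_0,\varepsilon_j)$ at $(y-m(u),y'-m(u'))$. Thus the norm of $J$ and its $\kappa$-Hölder constants in $u$ and $u'$ are at most $Ce^{-c(y^2+y'^2)}$. By (G3), $\mathbb E_uT$ is $\kappa$-Hölder at $x$. This proves (H4) and (H5).

*Completeness.* Suppose that $Af=0$. Then
$$\mathbb E_x[\pi(x,Y_0)f(Y_0)\,\delta_jF(X_j,Y_j)]=0\quad\text{for all }F\in\mathcal H\otimes\mathcal S_2.$$
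Given $X_0=x$, the pair $(X_j,Y_j)$ has a bounded density with respect to $\nu_x\otimes\mathcal N(0,2\sigma_\varepsilon^2)$. The space $\mathcal H\otimes\mathcal S_2$ is dense in $L^2$ of this product measure. So the identity extends to $F(u,y)=y^lq_u(y)$, and
$$\mathbb E_x[\pi(x,Y_0)f(Y_0)Y_j^l]=0,\qquad l=0,1,2,\dots$$

Now $Y_j=m(X_j)+\rho\varepsilon_0+(\varepsilon_j-\rho\varepsilon_0)$, and the three terms are independent given $X_0=x$. Hence $\mathbb E_x[Y_j^l\mid Y_0]$ is a polynomial in $Y_0$ with leading term $\rho^lY_0^l$. It follows that $\pi(x,\cdot)f$ is orthogonal to all polynomials in a Gaussian $L^2$ space, so it vanishes almost everywhere. Since $\pi>0$ and $f$ is continuous, $f=0$. This proves (H7), and Theorem 1 gives (a).

*Representer.* If $\dim\mathcal Q<\infty$, injectivity of $A$ makes $A^*$ surjective, so (H6) holds.

If $1/\pi\in\mathcal H\otimes\mathcal S_1$, put $\bar m=\int m\,d\nu_x$ and
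$$g_0(Z)=\frac{\delta_j\,(Y_j-\bar m)}{\rho\,\pi(X_j,Y_j)}.$$
Multiplication by $y-\bar m$ is bounded from $\mathcal S_1$ to $\mathcal S_2$. So $g_0\in\mathcal G$ and $\|g_0\|\le C/|\rho|$. Moreover $\mathbb E_x[g_0(Z)\mid Y_0]=\varepsilon_0$, which gives (H6). Since $\|g\|\le\|g_0\|$,
$$\sigma^2(x)\le C\|v(q)\|^2\,\mathbb E_xH^2\le C/\rho^2.$$

*Condition (8).* In either case $b_u-A_u^*g=\int r_u(y)\Phi(y)\,dy$, where $r_u(y)$ is obtained by integrating $\delta\{e-g(Z)\}$ over all variables except $Y_0=y$. The smoothness argument gives $|r_u(y)-r_x(y)|\le Cd(u,x)^\kappa e^{-cy^2}$, and $\int r_x\Phi=0$.

The set $\{\int r\Phi:|r(y)|\le Ce^{-cy^2}\}$ is bounded. By dominated convergence, its tails in any orthonormal basis of $\mathcal Q$ vanish uniformly. It is therefore relatively compact, which proves (8). □

*Proof (Theorem 8).* Condition on the curves, and put $t_i=t(X_i)$ and $|t|^2=\sum_it_i^2$. Consider the models given by $\tau t$, $0\le\tau\le1$. Along this path, $\varepsilon_i=Y_i-\tau t_i$, and the response probabilities satisfy $\pi_i<1/2$ and $\partial_\tau\log\pi_i=-t_i\varepsilon_i$.

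Let $\Lambda$ be the inverse of the covariance matrix of the errors at the $n$ sites. That covariance matrix is within $\bar\rho$ of $I$ in operator norm. Hence $\|\Lambda-I\|\le2\bar\rho$ and $1\le\Lambda_{ii}\le1+2\bar\rho$. The score of the complete data $(Y_i,\delta_i)$ is
$$\sum_it_i\Big\{((\Lambda-I)\varepsilon)_i+\frac{1-\delta_i}{1-\pi_i}\,\varepsilon_i\Big\}.\tag{26}$$
Let $F$ be the indicator of an event determined by the records. The derivative of $\mathbb EF$ in $\tau$ is the expectation of $F$ times (26).

Let $\bar\varepsilon_i=\varepsilon_i-(\Lambda\varepsilon)_i/\Lambda_{ii}$ be the conditional mean of $\varepsilon_i$ given the other errors. On $\{\delta_i=0\}$, $F$ equals a function $F_i$ of $(\varepsilon_l,\delta_l)_{l\ne i}$. These variables are independent of $\varepsilon_i-\bar\varepsilon_i$. Integrating out $\delta_i$ gives
$$\mathbb E\Big[F\,\frac{1-\delta_i}{1-\pi_i}(\varepsilon_i-\bar\varepsilon_i)\Big]=\mathbb E[F_i(\varepsilon_i-\bar\varepsilon_i)]=0.$$
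So, in computing the derivative, we may replace (26) by
$$\sum_it_i((\Lambda-I)\varepsilon)_i+\sum_it_i\bar\varepsilon_i+\sum_it_i\bar\varepsilon_i\,\frac{\pi_i-\delta_i}{1-\pi_i}.$$

The linear map $\varepsilon\mapsto\bar\varepsilon$ has norm at most $4\bar\rho$. Hence the first two sums have $L^2$ norm at most $C\bar\rho|t|$. Given $\varepsilon$, the terms of the third sum are independent and centered, with variances at most $t_i^2\bar\varepsilon_i^2$, so it obeys the same bound. Integrating over $\tau$ and then over the curves gives (16).

For the stated choice of $t$, the right side of (16) is at most $1/4$, while the two values of $m(x)$ differ by $\Delta$. The two error probabilities therefore sum to at least $3/4$. □

## 7. Conclusion

The central limit theorem for functional spatial kernel regression extends from responses missing at random to self-censored responses, provided that the neighbouring records are informative in the sense of (H6)–(H7) and the stated regularity conditions hold. The rate and the leading bias are those of complete data, and (10) gives the cost in variance. Sample splitting yields confidence intervals without completeness when $\mathcal Q$ is dense. In the Gaussian model, with the smoothness required in Theorem 7(b), one nonzero correlation suffices, and without correlation no consistent estimator exists.

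The results are pointwise and asymptotic. We do not claim that (10) is the smallest attainable variance, and finite-sample behaviour has not been examined. Condition (3) also excludes outages that strike neighbouring sites together for reasons unrelated to their curves and responses.
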